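# On the Price of Markovian Affine Policies for Covariance Steering Under Convex Joint Chance Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** For linear systems with Gaussian noise, Kumagai and Oguri showed that state-history-affine policies have no advantage over Markovian affine policies when every constraint is a covariance-monotonic condition on the moments at one time step. Safety, however, is often specified by the probability of a violation anywhere along the trajectory, which depends on correlations across time. *How much of this joint risk can an affine controller remove by remembering the past?* For convex safe sets, we show that it can remove at most half. From any state-history-affine policy, we construct one deterministic Markovian affine policy with the same means, no larger covariances, and at most twice the joint risk. The bound holds for every horizon, every dimension, and every sequence of closed convex state-control sets, and it extends to output feedback. The factor two cannot be lowered, even for scalar systems whose only moment constraint is a terminal variance bound. For the $(1-\gamma)$-quantile of the total control effort, the same policy loses a factor of at most $(1/\pi+o(1))\ln\ln(1/\gamma)$ as $\gamma\to0$. This is also best possible among Markovian affine policies that obey the moment constraints, if the state dimension may grow as $\gamma\to0$.

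## I. Introduction

Covariance steering designs a nominal trajectory and a feedback law together, so that the distribution of the state meets prescribed requirements. With chance constraints, the problem is usually convexified by letting the control depend affinely on all past states [2], [3]. The resulting controller stores a number of gains that is quadratic in the horizon $N$, whereas a Markovian controller stores only $N$.

Two results show that the history can often be dropped. Liu, Rapakoulias, and Tsiotras [4] prove that Markovian affine policies are optimal without chance constraints. Kumagai and Oguri [1] allow covariance-monotonic constraints at each time step. They show that an optimal history-affine policy agrees almost surely with the Markovian policy obtained by regressing its control on its current state.

Both results concern distributions at single time steps. A requirement such as "remain in the corridor throughout the maneuver with probability 0.999" is not determined by these distributions. It is commonly replaced by stagewise constraints through Boole's inequality [5], which can overestimate the risk by a factor of order $N$; other convex approximations are studied in [6]. Similarly, the quantile of the total control effort is replaced in [1] by a sum of stagewise bounds. For the original requirements, memory has a plausible use: it can concentrate the violations at different times on the same few noise realizations.

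Outside covariance steering, the theorem of Derman and Strauch [7] reproduces the one-time marginals of any policy with a randomized Markovian policy, but it does not preserve the probabilities of trajectory events. Dynamic programming treatments of joint chance constraints recover a Markovian structure by augmenting the state, and their policies are generally nonlinear [8], [9]. We are not aware of a horizon-independent comparison between Markovian and history-dependent affine policies for the joint risk.

This work provides a sharp comparison. We run the history-dependent and Markovian closed loops on the same noise, and regress the control of the *first* on the state of the *second*. The difference between the two loops at any time is then independent of the entire future of the Markovian loop, and this yields the risk bound. The choice of regressor matters: the construction in [1] can raise an arbitrarily small joint risk to nearly one.

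Several ingredients have classical origins. Replacing a decision by a conditional expectation is the Rao–Blackwell argument [10]. Fitting gains successively on the learner's own states resembles forward training in imitation learning [11], although there the expert is queried along the learner's trajectory. The risk bound adapts the proof of Lévy's maximal inequality [12] in reversed time. The quantile bound is a form of the logarithmic growth of triangular truncation [13], for which the constant $1/\pi$ is known in the spectral norm [14].

**Summary of Contributions:** For linear systems with Gaussian noise, we prove the following.

- Every state-history-affine policy has a Markovian affine replacement that preserves all covariance-monotonic constraints, does not increase the quadratic cost, and at most doubles the joint risk for closed convex safe sets (Theorem 1). The same holds with a Kalman filter in the loop (Theorem 3).
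- No factor below two can be guaranteed by Markovian affine policies that obey the moment constraints (Theorem 2).
- In the same sense, the worst-case loss in the $(1-\gamma)$-quantile of total control effort, over all horizons and dimensions, is $(1/\pi+o(1))\ln\ln(1/\gamma)$ (Theorem 4).

*Notation:* $\|\cdot\|$ is the Euclidean or spectral norm, $(\cdot)^\dagger$ is the pseudoinverse, and $\preceq$ is the Loewner order. $\Phi$ is the standard normal distribution function, $\bar\Phi=1-\Phi$, and $r_+=\max(r,0)$. For a scalar random variable $Y$, $\mathrm{VaR}_{1-\gamma}(Y)=\inf\{r:\mathbb P(Y\le r)\ge1-\gamma\}$.

## II. Problem Description

Consider the system
$$x_{k+1}=A_kx_k+B_ku_k+G_kw_k,\qquad k=0,\dots,N-1, \tag{1}$$
where $x_k\in\mathbb R^n$ and $u_k\in\mathbb R^m$. The initial state $x_0\sim\mathcal N(\mu_0,P_0)$ and the noises $w_k\sim\mathcal N(0,I)$ are independent. We make no rank assumption on $P_0$ or $G_k$. Write $z_k=(x_k,u_k)$ for $k<N$ and $z_N=x_N$.

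**Definition 1 (Joint risk).** Given closed convex safe sets $\mathcal S_0,\dots,\mathcal S_N$, the joint risk of a policy $\pi$ is
$$\mathcal R(\pi)=\mathbb P\big(z_k\notin\mathcal S_k\text{ for some }k\in\{0,\dots,N\}\big).$$

With $Q_k\succeq0$ and $R_k\succ0$, the problem is
$$\begin{aligned}
\min_\pi\quad &J(\pi)=\sum_{k=0}^N\mathbb E[x_k^\top Q_kx_k]+\sum_{k=0}^{N-1}\mathbb E[u_k^\top R_ku_k]\\
\text{subject to}\quad &g_{x,k}(\mathbb E[x_k],\mathrm{Cov}(x_k))\le0,\quad g_{u,k}(\mathbb E[u_k],\mathrm{Cov}(u_k))\le0,\\
&\mathcal R(\pi)\le\epsilon .
\end{aligned}\tag{2}$$
We call the constraints in the second line the *moment constraints*. As in [1], they are assumed to be covariance-monotonic: $P_1\preceq P_2$ implies $g(\mu,P_1)\le g(\mu,P_2)$. Mean equalities and covariance upper bounds are examples. Without its last line, (2) is the problem studied in [1].

### A. Affine Controllers

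With $\mu_k=\mathbb E[x_k]$, state-history-affine and Markovian affine policies have the respective forms
$$\pi^C:\ u_k=v_k+\sum_{i=0}^kK_{k,i}(x_i-\mu_i),\qquad\quad \pi^M:\ u_k=v_k+H_k(x_k-\mu_k).$$
The means depend only on the feedforward terms $v_k$. Let $J_C^\star(\epsilon)$ and $J_M^\star(\epsilon)$ be the infima of (2) over the two classes.

### B. Closed-Loop Responses

Write $x_0=\mu_0+P_0^{1/2}\xi$, so that $\omega=(\xi,w_0,\dots,w_{N-1})$ is standard Gaussian. Under an affine policy, there are matrices $X_k$, $U_k$, and $Z_k$ such that
$$x_k-\mu_k=X_k\omega,\qquad u_k-v_k=U_k\omega,\qquad z_k-\mathbb E[z_k]=Z_k\omega .$$
Define $\Gamma_k$ by $\Gamma_k\omega=G_kw_k$. Let $D_k$ be the coordinate projector onto $(w_k,\dots,w_{N-1})$, with $D_N=0$. The dynamics and causality give
$$X_{k+1}=A_kX_k+B_kU_k+\Gamma_k,\qquad X_kD_k=0,\qquad U_kD_k=0. \tag{3}$$
Superscripts $C$ and $M$ identify the policy. Both closed loops are always driven by the same $\omega$.

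### C. Gaussian Inequalities

We use the following known results. Here $\mathcal A$ is closed and convex, $a>0$, and $\lambda\ge1$.

- **(G1)** If $\mathbb P(\omega\notin\mathcal A)\le\bar\Phi(a)$, then $\mathbb P(\omega\notin\lambda\mathcal A)\le\bar\Phi(\lambda a)$ [15].
- **(G2)** If $\mathcal A=-\mathcal A$ and $\mathbb P(\omega\notin\mathcal A)\le2\bar\Phi(a)$, then $\mathbb P(\omega\notin\lambda\mathcal A)\le2\bar\Phi(\lambda a)$ [16].
- **(G3)** Translating a centered Gaussian vector does not increase the probability that it lies in a given convex set symmetric about the origin [17].
- **(G4)** If $f$ is $\sigma$-Lipschitz and $\mathrm{med}\,f$ is a median of $f(\omega)$, then $|\mathbb E[f]-\mathrm{med}\,f|\le\sigma$ and $\mathbb P(f\le\mathrm{med}\,f+\sigma t)\ge\Phi(t)$ for $t\ge0$. These follow from the Gaussian Poincaré and isoperimetric inequalities [18].

## III. Markovian Policy Construction and Risk Bound

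### A. Markovian Policy Construction

The input to Algorithm 1 need not be optimal. The algorithm does not use the cost, the moment constraints, or the safe sets.

> **Algorithm 1: Markovian Policy Construction**
>
> 1. **Input:** a state-history-affine policy $\pi^C$, with $v_k$, $\mu_k$, and responses $X_k^C$, $U_k^C$.
> 2. Set $X_0^M=X_0^C$.
> 3. For $k=0,\dots,N-1$, with $P_k^M=X_k^M(X_k^M)^\top$, compute
> $$H_k=U_k^C(X_k^M)^\top(P_k^M)^\dagger,\qquad X_{k+1}^M=(A_k+B_kH_k)X_k^M+\Gamma_k. \tag{4}$$
> 4. **Output:** the Markovian policy $\pi^M$ defined by $v_k$, $\mu_k$, and $H_k$.

In terms of covariances, the gain (4) and the gain $\widetilde H_k$ of [1] are
$$H_k=\mathrm{Cov}(u_k^C,x_k^M)\,\mathrm{Cov}(x_k^M)^\dagger,\qquad \widetilde H_k=\mathrm{Cov}(u_k^C,x_k^C)\,\mathrm{Cov}(x_k^C)^\dagger. \tag{5}$$

For $k=0,\dots,N$, define
$$\Pi_k=(X_k^M)^\top(P_k^M)^\dagger X_k^M+D_k .$$
The first term projects orthogonally onto the row space of $X_k^M$, which is orthogonal to the range of $D_k$ by (3). Hence $\Pi_k$ is an orthogonal projector. It retains the current Markovian state and all noise that has yet to act.

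**Lemma 1.** *The projectors $\Pi_k$ have the following properties.*

*(a) $\mathrm{range}\,\Pi_{k+1}\subseteq\mathrm{range}\,\Pi_k$.*

*(b) $Z_k^M=Z_k^C\Pi_k$.*

*Proof.* [Proof of (a)] By (4), each row of $X_{k+1}^M$ is a combination of rows of $X_k^M$ and $\Gamma_k$. The rows of $\Gamma_k$ and the range of $D_{k+1}$ lie in the range of $D_k$.

[Proof of (b)] Since $U_k^CD_k=0$, we have $U_k^C\Pi_k=H_kX_k^M=U_k^M$. For the state, we use induction. The identity $X_0^C\Pi_0=X_0^M$ holds because $X_0^C=X_0^M$. If $X_k^C\Pi_k=X_k^M$, then (3) gives
$$X_{k+1}^C\Pi_k=A_kX_k^M+B_kU_k^M+\Gamma_k=X_{k+1}^M .$$
Multiply on the right by $\Pi_{k+1}$. By (a), $\Pi_k\Pi_{k+1}=\Pi_{k+1}$, and by definition, $X_{k+1}^M\Pi_{k+1}=X_{k+1}^M$. Thus $X_{k+1}^C\Pi_{k+1}=X_{k+1}^M$. ∎

Define the error $e_k=z_k^C-z_k^M$, in which each policy is evaluated along its own trajectory.

**Lemma 2.** *The error $e_k$ is centered Gaussian and independent of $(z_k^M,z_{k+1}^M,\dots,z_N^M)$. In particular,*
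$$\mathrm{Cov}(z_k^C)=\mathrm{Cov}(z_k^M)+\mathrm{Cov}(e_k). \tag{6}$$

*Proof.* The two policies have the same means, so Lemma 1(b) gives $e_k=Z_k^C(I-\Pi_k)\omega$. For $j\ge k$, the vector $z_j^M$ is a function of $\Pi_j\omega=\Pi_j\Pi_k\omega$. The Gaussian vectors $\Pi_k\omega$ and $(I-\Pi_k)\omega$ are independent. ∎

### B. Joint Risk of the Constructed Policy

The error $e_k$ may be correlated with earlier Markovian states. We therefore decompose the failure event according to the *last* violation.

**Theorem 1.** *Let $\pi^C$ be any state-history-affine policy for (1), and let $\pi^M$ be the output of Algorithm 1.*

*(a) $J(\pi^M)\le J(\pi^C)$, and $\pi^M$ satisfies every covariance-monotonic moment constraint that $\pi^C$ satisfies.*

*(b) For every sequence of closed convex safe sets,*
$$\mathcal R(\pi^M)\le2\,\mathcal R(\pi^C).$$

*Consequently, $J_C^\star(2\epsilon)\le J_M^\star(2\epsilon)\le J_C^\star(\epsilon)$.*

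*Proof.* [Proof of (a)] The means agree, and (6) gives $\mathrm{Cov}(z_k^M)\preceq\mathrm{Cov}(z_k^C)$.

[Proof of (b)] Fix a point $p\notin\mathcal S_k$. By convexity, $p+e_k$ and $p-e_k$ cannot both lie in $\mathcal S_k$. They have the same distribution, so
$$\mathbb P(p+e_k\notin\mathcal S_k)\ge\tfrac12. \tag{7}$$
Define
$$E_k=\{z_k^M\notin\mathcal S_k,\ \ z_j^M\in\mathcal S_j\text{ for all }j>k\}.$$
These events are disjoint, and their probabilities sum to $\mathcal R(\pi^M)$. The event $E_k$ is determined by $(z_k^M,\dots,z_N^M)$, which is independent of $e_k$ by Lemma 2. Conditioning on this vector and applying (7) with $p=z_k^M$ gives
$$\mathbb P\big(E_k\cap\{z_k^C\notin\mathcal S_k\}\big)\ge\tfrac12\mathbb P(E_k).$$
The events on the left are disjoint, and $\pi^C$ fails on each of them. Summing over $k$ proves (b).

Parts (a) and (b) give $J_M^\star(2\epsilon)\le J_C^\star(\epsilon)$. The remaining inequality holds because Markovian affine policies are state-history-affine. ∎

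When $\epsilon$ is small, doubling the risk corresponds to a small change in the safety margins.

**Corollary 1.** *Suppose $\mathcal R(\pi^C)\le\epsilon$ with $0<\epsilon<1/4$. Dilate each $\mathcal S_k$ about $\mathbb E[z_k]$ by the factor*
$$\lambda=\frac{\Phi^{-1}(1-\epsilon)}{\Phi^{-1}(1-2\epsilon)}.$$
*Then the joint risk of $\pi^M$ for the dilated sets is at most $\epsilon$.*

*Proof.* The set $\mathcal A$ of values of $\omega$ for which $\pi^M$ is safe is closed and convex, and $\mathbb P(\omega\notin\mathcal A)\le2\epsilon$. The dilation replaces $\mathcal A$ by $\lambda\mathcal A$. Apply (G1). ∎

The factor is about $1.074$ for $\epsilon=10^{-3}$ and about $1.031$ for $\epsilon=10^{-6}$.

### C. Sharpness of the Factor Two

We now show that no other choice of Markovian gains improves the constant. The next lemma, also used in Section V, provides problems in which the moment constraints determine the Markovian controls.

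**Lemma 3.** *Let $s_0,\dots,s_{T-1}\in\mathbb R^q$ be the states of an uncontrolled, zero-mean system of the form (1). Let each $c_j$ be a scalar linear function of $s_0,\dots,s_j$. There is a system with $n=q+1$ and $m=1$, together with mean equalities and covariance upper bounds, such that:*

*(a) the controls $u_{2j}=c_j$, $u_{2j+1}=0$ define a state-history-affine policy that satisfies these constraints;*

*(b) every Markovian affine policy that satisfies them has $u_{2j}=\mathbb E[c_j\mid s_j]$ almost surely.*

*Proof.* Take $x_0=(s_0,0)$ and $N=2T-1$. An even step keeps the first $q$ coordinates and overwrites the last coordinate with the input. An odd step ignores the input, advances $s_j$ to $s_{j+1}$, and resets the last coordinate to zero. Thus
$$x_{2j}=(s_j,0),\qquad x_{2j+1}=(s_j,u_{2j}).$$
Let $\bar P_j$ be the covariance of the vector $(s_j,c_j)$. Impose $\mathbb E[x_{2j+1}]=0$ and $\mathrm{Cov}(x_{2j+1})\preceq\bar P_j$. Then (a) is immediate.

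For a Markovian affine policy satisfying the mean constraints, $u_{2j}$ is linear in $s_j$. The positive semidefinite matrix $\bar P_j-\mathrm{Cov}(x_{2j+1})$ has a zero upper-left $q\times q$ block, so its off-diagonal block is also zero. Hence $c_j-u_{2j}$ is uncorrelated with $s_j$, and (b) follows from joint Gaussianity. ∎

The examples below use the scalar random walk
$$s_0\sim\mathcal N(0,1),\qquad s_{j+1}=s_j+T^{-1/4}w_j,\qquad \tau_j:=\mathrm{Var}(s_j)=1+j/\sqrt T. \tag{8}$$
Let $y_j=\mathbb E[s_0\mid s_j]=s_j/\tau_j$. Since $\mathrm{Cov}(y_i,y_j)=\min(1/\tau_i,1/\tau_j)$,
$$(y_j)_{j<T}\ \text{ has the same law as }\ \big(W(1/\tau_j)\big)_{j<T}, \tag{9}$$
where $W$ is a standard Brownian motion. The points $1/\tau_j$ become dense in $[0,1]$ as $T\to\infty$.

**Theorem 2.** *Fix $\kappa\in(1,2)$. In each of the following cases, there is an instance of (2) that is feasible for a state-history-affine policy, while every Markovian affine policy satisfying the moment constraints has joint risk greater than $\kappa\epsilon$.*

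*(a) $\epsilon\in(0,1/2)$ is arbitrary, $n=2$, and $m=1$.*

*(b) $\epsilon>0$ is sufficiently small depending on $\kappa$, and $n=m=1$. The only moment constraint is an upper bound on $\mathrm{Var}(x_N)$, and the safety requirement is $|u_k|\le b$ for all $k$.*

*Proof.* [Proof of (a)] Apply Lemma 3 to (8) with $c_j=s_0$. Require $u_{2j}\le b$ for all $j$, where $\bar\Phi(b)=\epsilon$. The history-affine policy has risk $\mathbb P(s_0>b)=\epsilon$. Every Markovian affine policy satisfying the moment constraints has risk $\mathbb P(\max_jy_j>b)$. By (9), path continuity, and the reflection principle, this probability tends to
$$\mathbb P\Big(\max_{0\le t\le1}W(t)>b\Big)=2\epsilon$$
as $T\to\infty$.

[Proof of (b)] Define $b$ and $a$ by $2\bar\Phi(b)=\epsilon$ and $2\bar\Phi(a)=\kappa\epsilon$. As $\epsilon\to0$, we have $b\to\infty$ and $a/b\to1$. For $h\in\mathbb R^T$, define the convex function
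$$\Psi(h)=\mathbb E\Big[\Big(\max_{j<T}|h_jy_j|-b\Big)_+\Big].$$

*Step 1: Choice of $\epsilon$ and $T$.* Suppose $\mathbb P(\max_j|h_jy_j|>b)\le\kappa\epsilon$. By (G2) and the asymptotic formula $\int_a^\infty\bar\Phi(r)\,dr\sim\bar\Phi(a)/a$,
$$\Psi(h)\le\int_b^\infty2\bar\Phi(ra/b)\,dr=(2\kappa+o(1))\frac{\bar\Phi(b)}b .$$
This bound does not depend on $T$ or $h$.

By reflection, the probability that $W$ reaches both $r$ and $-r$ before time one is at most $4\bar\Phi(3r)$. Hence $\mathbb P(\max_{t\le1}|W(t)|>r)\ge4\bar\Phi(r)-4\bar\Phi(3r)$. With $\mathbf 1=(1,\dots,1)$, (9) and dominated convergence give
$$\lim_{T\to\infty}\Psi(\mathbf 1)\ge\int_b^\infty\big(4\bar\Phi(r)-4\bar\Phi(3r)\big)\,dr=(4-o(1))\frac{\bar\Phi(b)}b .$$
Since $2\kappa<4$, for every sufficiently small $\epsilon$ we can fix $T$ such that
$$\Psi(h)\ge\Psi(\mathbf 1)\quad\Longrightarrow\quad\mathbb P\Big(\max_j|h_jy_j|>b\Big)>\kappa\epsilon. \tag{10}$$

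*Step 2: The system.* Let $\beta\in\mathbb R^T$ be a subgradient of $\Psi$ at $\mathbf 1$. For $\eta>0$, take $N=T$ and
$$x_{k+1}=x_k-\eta\beta_ku_k+T^{-1/4}w_k,\qquad x_0=s_0 .$$
The history-affine policy $u_k=x_0$ has risk $\epsilon$. Its terminal variance is
$$\tau_T-2\eta\sum_k\beta_k+O(\eta^2),$$
and we impose this variance as the terminal upper bound.

*Step 3: Markovian policies.* Suppose that, along a sequence $\eta\to0$, there are Markovian affine policies that satisfy the terminal bound and have risk at most $\kappa\epsilon$. By (G3), we may take their feedforward terms to be zero.

Since $\mathbb P(|u_k|\le b)\ge1-\kappa\epsilon>0$, the variances of the Gaussian controls are bounded uniformly in $\eta$. Since $\mathrm{Var}(x_k)\ge T^{-1/2}$, the gains are bounded as well. Pass to a subsequence on which $\tau_kH_k\to h_k$ for every $k$.

The recursion $\mathrm{Var}(x_{k+1})=(1-\eta\beta_kH_k)^2\,\mathrm{Var}(x_k)+T^{-1/2}$ gives
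$$\mathrm{Var}(x_T)=\tau_T-2\eta\sum_k\beta_k\tau_kH_k+O(\eta^2).$$
The terminal bound therefore implies $\beta^\top(h-\mathbf 1)\ge0$. By the choice of $\beta$, $\Psi(h)\ge\Psi(\mathbf 1)$.

On the other hand, $u_k\to h_ky_k$ for every $\omega$. Fatou's lemma gives $\mathbb P(\max_k|h_ky_k|>b)\le\kappa\epsilon$, contradicting (10). Thus every sufficiently small $\eta$ gives the required instance. ∎

### D. Discussion

*1) Recovery of the Stagewise Result:* Suppose $\pi^C$ is optimal for (2) without the joint chance constraint. By (6) and $R_k\succ0$, the feasible policy $\pi^M$ has strictly smaller cost unless $u_k^M=u_k^C$ almost surely for every $k$. This recovers the almost-sure equivalence of [1]. Theorem 2 shows that the equivalence fails once a joint chance constraint is added.

*2) Use as a Post-Processing Step:* A risk certificate for $\pi^C$ may come from any convex approximation, restricted parameterization, or sampling study. Theorem 1 transfers it to a controller with $N$ gains. We do not address the problem of computing an optimal $\pi^C$ for (2).

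*3) Constraints Between Time Steps:* Theorem 1(b) also covers closed convex constraints on $(x_k,u_k,x_{k+1})$. The difference between the two triples is a linear function of $e_k$, so the same proof applies. It does not cover constraints that link controls at different times. In the example of Theorem 2(a), the requirement $u_0=u_2$ has risk zero under $\pi^C$ and risk one under $\pi^M$.

## IV. Extension to Output Feedback

Suppose the controller measures $C_kx_k+\zeta_k$, where the $\zeta_k$ are centered Gaussian and independent of each other, of $x_0$, and of the process noise. Let $\hat x_k$ be the Kalman estimate and let $\tilde x_k=x_k-\hat x_k$. Under affine policies,
$$\hat x_{k+1}=A_k\hat x_k+B_ku_k+\nu_{k+1}, \tag{11}$$
where $\hat x_0,\nu_1,\dots,\nu_N$ are independent Gaussian vectors and the $\nu_k$ are centered. Neither these vectors nor the errors $\tilde x_k$ depend on the policy. Moreover, $\tilde x_j$ is independent of $(\hat x_0,\nu_1,\dots,\nu_j)$.

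The safe sets constrain the true state, and the estimation errors are correlated across time. It is therefore not enough to apply Theorem 1 to (11).

**Theorem 3.** *Let $\pi^C$ be affine in the history of Kalman estimates. Apply Algorithm 1 to (11), obtaining $u_k=v_k+H_k(\hat x_k-\mu_k)$. Then conclusions (a) and (b) of Theorem 1 hold for the true state and the control.*

*Proof.* Both loops have the same estimation error, so
$$e_k=z_k^C-z_k^M=(\hat x_k^C-\hat x_k^M,\ u_k^C-u_k^M),$$
with the control omitted when $k=N$. By Lemma 2 applied to (11), $e_k$ is centered and uncorrelated with $(\hat x_j^M,u_j^M)$ for every $j\ge k$. It is also a function of $(\hat x_0,\nu_1,\dots,\nu_k)$, so it is uncorrelated with $\tilde x_j$ for every $j\ge k$.

All of these variables are jointly Gaussian. Hence $e_k$ is independent of $(z_k^M,\dots,z_N^M)$. This is the conclusion of Lemma 2, and the proof of Theorem 1 now applies unchanged. ∎

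## V. Extension to Value-at-Risk

### A. Total Control Effort

We return to state feedback and consider
$$\Delta(\pi)=\sum_{k=0}^{N-1}\|u_k\| .$$
For impulsive spacecraft maneuvers, $\mathrm{VaR}_{1-\gamma}(\Delta)$ is the velocity budget that suffices with probability $1-\gamma$. Markovian policies are lossless for the stagewise surrogate treated in [1]. For the quantile itself, the worst-case loss is unbounded as $\gamma\to0$, but it grows very slowly.

The upper bound uses the following estimate, which is proved in the Appendix.

**Lemma 4.** *Given matrices $U_k$, let $\sigma=\max_{\|\omega\|\le1}\sum_k\|U_k\omega\|$. Let $\omega^{(1)},\dots,\omega^{(p)}$ be orthogonal vectors with $\sum_i\|\omega^{(i)}\|^2\le1$. For any indices $j(k)\in\{1,\dots,p\}$,*
$$\sum_k\Big\|U_k\sum_{i\ge j(k)}\omega^{(i)}\Big\|\le\Big(\frac{\ln p}{\pi}+5\Big)\sigma .$$

**Theorem 4.** *(a) For every system (1), every state-history-affine policy $\pi^C$, and every $\gamma\in(0,0.1]$, the output of Algorithm 1 satisfies*
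$$\mathrm{VaR}_{1-\gamma}(\Delta(\pi^M))\le\Big(\frac1\pi\ln\ln\frac1\gamma+14\Big)\,\mathrm{VaR}_{1-\gamma}(\Delta(\pi^C)).$$

*(b) As $\gamma\to0$, there are systems with $m=1$ and $n,N=O(\ln(1/\gamma))$, moment constraints, and state-history-affine policies $\pi^C$ satisfying them, with the following property. Every Markovian affine policy $\pi'$ satisfying these constraints has*
$$\mathrm{VaR}_{1-\gamma}(\Delta(\pi'))\ge\Big(\frac1\pi-o(1)\Big)\ln\ln\frac1\gamma\ \cdot\ \mathrm{VaR}_{1-\gamma}(\Delta(\pi^C))>0.$$

*Proof.* Let $t=\Phi^{-1}(1-\gamma)$. For $\gamma\le0.1$, we have $t\ge1$ and $t^2\le2\ln(1/\gamma)$. Also, $t^2\sim2\ln(1/\gamma)$ as $\gamma\to0$.

[Proof of (a)] Write $U_k=U_k^C$. By Lemma 1, the two total efforts are
$$f^C(\omega)=\sum_k\|v_k+U_k\omega\|,\qquad f^M(\omega)=\sum_k\|v_k+U_k\Pi_k\omega\| .$$
They are Lipschitz with the respective constants
$$\sigma=\max_{\|\omega\|\le1}\sum_k\|U_k\omega\|,\qquad \sigma_M=\max_{\|\omega\|\le1}\sum_k\|U_k\Pi_k\omega\| .$$
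Set $V=\mathrm{VaR}_{1-\gamma}(f^C)$ and $\rho=\sum_k\|U_k\|$. The case $\rho=0$ is trivial, so assume $\rho>0$.

*Step 1: Bounds in terms of $V$.* Choose unit vectors $d_k$ with $\|\sum_kU_k^\top d_k\|=\sigma$. Reversing all their signs if necessary, assume $\sum_kd_k^\top v_k\ge0$. Then $f^C(\omega)\ge\sum_kd_k^\top U_k\omega$, which is centered Gaussian with standard deviation $\sigma$. Thus $t\sigma\le V$, and (G4) gives $\mathbb E[f^C]\le V+\sigma\le2V$.

Projecting $v_k+U_k\omega$ onto a leading left singular vector of $U_k$ gives $\mathbb E\|v_k+U_k\omega\|\ge\sqrt{2/\pi}\,\|U_k\|$. Lemma 2 and Jensen's inequality give $\mathbb E[f^M]\le\mathbb E[f^C]$. Finally, the median of a nonnegative variable is at most twice its mean. Together, these facts yield
$$t\sigma\le V,\qquad \rho\le\sqrt{2\pi}\,V,\qquad \mathrm{med}\,f^M\le4V. \tag{12}$$

*Step 2: A bound on $\sigma_M$ that does not involve $N$.* Let $\ell=\lceil t^2\rceil$. Divide $0,\dots,N-1$ into consecutive blocks, closing a block as soon as its sum of $\|U_k\|$ reaches $\rho/\ell$. The last block ends at $N-1$. There are $p\le\ell+1$ blocks. If $k_j$ is the last index of block $j$, the sum of $\|U_k\|$ over the other indices of that block is less than $\rho/\ell$.

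Fix $\omega$ with $\|\omega\|\le1$. With the conventions $\Pi_{k_0}=I$ and $\Pi_{k_{p+1}}=0$, define
$$\omega^{(j)}=(\Pi_{k_j}-\Pi_{k_{j+1}})\omega,\qquad j=0,\dots,p.$$
By Lemma 1(a), these vectors are orthogonal and sum to $\omega$. For $k$ in block $j$,
$$\Pi_k\omega=\sum_{i\ge j}\omega^{(i)}+(\Pi_k-\Pi_{k_j})\omega .$$
The last term vanishes when $k=k_j$, and otherwise has norm at most $\|\omega^{(j-1)}\|$. Its total contribution to $\sum_k\|U_k\Pi_k\omega\|$ is therefore at most
$$\frac\rho\ell\sum_{j=1}^p\|\omega^{(j-1)}\|\le\frac{\rho\sqrt{\ell+1}}{\ell}\le\frac{\sqrt2\,\rho}t .$$
Lemma 4 bounds the contribution of the first term. Hence
$$\sigma_M\le\Big(\frac{\ln(\ell+1)}\pi+5\Big)\sigma+\frac{\sqrt2\,\rho}t. \tag{13}$$

*Step 3: The quantile.* We have $\ell+1\le3t^2\le6\ln(1/\gamma)$. By (G4), (12), and (13),
$$\mathrm{VaR}_{1-\gamma}(f^M)\le\mathrm{med}\,f^M+t\sigma_M\le\Big(4+\frac{\ln6+\ln\ln(1/\gamma)}\pi+5+2\sqrt\pi\Big)V .$$
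The constant terms sum to less than $14$.

[Proof of (b)] Let $q=\lfloor t^2/\ln t\rfloor$, and let $s_0=(\xi_1,\dots,\xi_q)$ be standard Gaussian. For $j=1,\dots,q$, obtain $s_j$ from $s_{j-1}$ by setting coordinate $j$ to zero. Apply Lemma 3 with $T=q+1$, $c_0=0$, and
$$c_j=\sum_{i\ne j}\frac{\xi_i}{i-j},\qquad j=1,\dots,q .$$
By Hilbert's inequality [19], the matrix with off-diagonal entries $1/(i-j)$ and zero diagonal has spectral norm at most $\pi$. Thus $\Delta(\pi^C)\le\pi\sqrt q\,\|s_0\|$. The median of $\|s_0\|$ is at most $\sqrt{2q}$, so (G4) gives
$$\mathrm{VaR}_{1-\gamma}(\Delta(\pi^C))\le\pi\sqrt q\,\big(\sqrt{2q}+t\big).$$

For every Markovian affine policy $\pi'$ satisfying the constraints, Lemma 3 gives $u_{2j}=\sum_{i>j}\xi_i/(i-j)$ for $j=1,\dots,q$. Therefore
$$\Delta(\pi')\ge\sum_{j=1}^qu_{2j}=\sum_{i=1}^q\Big(\sum_{r=1}^{i-1}\frac1r\Big)\xi_i .$$
The coefficients on the right sum to $q\big(\sum_{r=1}^q1/r-1\big)\ge q(\ln q-1)$. By the Cauchy–Schwarz inequality, the right side has standard deviation at least $\sqrt q\,(\ln q-1)$. The ratio of the two quantiles is thus at least
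$$\frac{\ln q-1}{\pi\big(1+\sqrt{2q}/t\big)}=\Big(\frac1\pi-o(1)\Big)\ln\ln\frac1\gamma .\qquad∎$$

**Remark 1.** The additive constant $14$ has not been optimized, and it dominates at practical values of $\gamma$. Theorem 4 establishes independence of the horizon and the exact leading term as $\gamma\to0$.

### B. Peak Values Under Non-Gaussian Noise

The symmetry used in (7) relies on Gaussian noise and affine policies. A weaker conclusion holds without either assumption, if the Markovian policy may be nonlinear. Define
$$\mathrm{CVaR}_{1-\gamma}(Y)=\inf_{c\in\mathbb R}\big\{c+\mathbb E[(Y-c)_+]/\gamma\big\}.$$

**Proposition 1.** *Let $x_0,w_0,\dots,w_{N-1}$ in (1) be independent and integrable, with arbitrary distributions. Let $\pi^C$ be any causal policy with integrable controls. Define a deterministic Markovian policy recursively by $x_0^M=x_0$ and $u_k^M=\mathbb E[u_k^C\mid x_k^M]$. For real-valued convex functions $f_k$, let $Y=\max_kf_k(z_k)$, and assume $Y^C$ is integrable. Then, for every $\gamma\in(0,1)$,*
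$$\mathrm{VaR}_{1-\gamma}(Y^M)\le\mathrm{CVaR}_{1-\gamma}(Y^C).$$

*Proof.* The $\sigma$-algebras $\mathcal G_k$ generated by $(x_k^M,w_k,\dots,w_{N-1})$ decrease with $k$. Independence of the future noise gives $\mathbb E[u_k^C\mid\mathcal G_k]=u_k^M$. The induction in Lemma 1(b), with conditional expectations in place of projectors, then gives $\mathbb E[z_k^C\mid\mathcal G_k]=z_k^M$. By Jensen's inequality,
$$f_k(z_k^M)\le\mathbb E[Y^C\mid\mathcal G_k].$$

Let $r=\mathrm{CVaR}_{1-\gamma}(Y^C)$ and $E=\{Y^M>r\}$, and suppose $\mathbb P(E)>\gamma$. Partition $E$ according to the last $k$ with $f_k(z_k^M)>r$. The $k$th part belongs to $\mathcal G_k$, so integrating the preceding inequality over the parts gives $\mathbb E[Y^C\mid E]>r$. But $\mathbb E[Y^C\mid E]\le c+\mathbb E[(Y^C-c)_+]/\gamma$ for every $c$, and hence $\mathbb E[Y^C\mid E]\le r$. This contradiction shows that $\mathbb P(E)\le\gamma$. ∎

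## VI. Analytical Demonstration

We compare the two gains in (5) on a time-invariant scalar system.

### A. Problem Setup

For a positive integer $T$, let $g^2=1/T$ and $N=T^2+1$. Consider
$$x_{k+1}=x_k+u_k+gw_k,\qquad x_0\sim\mathcal N(0,1),$$
with the safety requirement $|x_k|\le b$ for all $k$. Fix $b>0$ and write $\epsilon=2\bar\Phi(b)$. Let $\pi^C$ be the station-keeping policy $u_k=x_0-x_k$, which returns the state to its initial value. For $k\ge1$,
$$x_k^C=x_0+gw_{k-1},\qquad u_k^C=-gw_{k-1}.$$
Let $\widetilde\pi$ be the Markovian policy with the gains $\widetilde H_k$ of [1].

### B. Results

**Proposition 2.** *As $T\to\infty$,*
$$\mathcal R(\pi^C)\to\epsilon,\qquad \limsup\mathcal R(\pi^M)\le2\epsilon,\qquad \mathcal R(\widetilde\pi)\to1 .$$

*Proof.* Since $g\sqrt{\ln N}\to0$, we have $g\max_k|w_k|\to0$ in probability. This gives the first limit, and Theorem 1 gives the second statement.

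For the third, (5) gives $\widetilde H_k=-g^2/(1+g^2)$ for $k\ge1$. The closed loop is then $x_{k+1}=ax_k+gw_k$ with $a=(1+1/T)^{-1}$. Given the trajectory up to any time $k\ge1$, the state $x_{k+T}$ is Gaussian with variance
$$g^2\sum_{i=0}^{T-1}a^{2i}\ge a^{2T}\ge\mathrm e^{-2}.$$
By (G3), its conditional probability of lying in $[-b,b]$ is at most $1-2\bar\Phi(\mathrm eb)$. Applying this bound to $T$ consecutive intervals of length $T$ gives
$$1-\mathcal R(\widetilde\pi)\le\big(1-2\bar\Phi(\mathrm eb)\big)^T\to0 .\qquad∎$$

The gain $\widetilde H_k$ stays small, so the state drifts slowly and eventually leaves the safe set. Algorithm 1 instead gives $H_k=-g^2/P_k^M$ for $k\ge1$, and the feedback strengthens as the Markovian variance decreases. The example does not contradict [1], whose guarantees concern stagewise constraints and optimal input policies. It shows that the gains of [1] cannot be used in Theorem 1.

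## VII. Conclusions

For linear Gaussian systems with convex safe sets, every state-history-affine policy can be replaced by a Markovian affine policy with the same means, no larger covariances, and at most twice the joint risk. The replacement is computed by one forward recursion and also applies under output feedback. Among Markovian affine policies that obey the moment constraints, the factor two is sharp, as is the factor $(1/\pi+o(1))\ln\ln(1/\gamma)$ for the quantile of total control effort.

Two refinements remain open. Our lower bounds use moment constraints, so they do not determine the best constant when joint risk is the only criterion. The lower bound for total effort uses a growing state dimension, so it does not determine the loss for fixed $n$.

## Appendix: Proof of Lemma 4

For $L\in\mathbb R^{p\times p}$, define the seminorm
$$\psi(L)=\sum_k\Big\|U_k\sum_iL_{j(k),i}\,\omega^{(i)}\Big\| .$$
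Suppose $L=\mathbb E[ab^\top]$ for random vectors with $|a_j|\le\alpha$ and $\mathbb E[b_i^2]\le\beta^2$ for all $i,j$. Convexity and orthogonality give
$$\psi(L)\le\alpha\,\mathbb E\sum_k\Big\|U_k\sum_ib_i\omega^{(i)}\Big\|\le\alpha\sigma\,\mathbb E\Big[\Big(\sum_ib_i^2\|\omega^{(i)}\|^2\Big)^{1/2}\Big]\le\alpha\beta\sigma. \tag{A1}$$
We apply (A1) in three ways.

First, take independent uniform signs $a_j$ and $b=L^\top a$. This shows that
$$\psi(L)\le\sigma\max_i\Big(\sum_jL_{ji}^2\Big)^{1/2}. \tag{A2}$$

Second, for $\theta\ge0$, define
$$[S_\theta]_{ji}=\sin(\theta(i-j))=\cos(\theta j)\sin(\theta i)-\sin(\theta j)\cos(\theta i).$$
Applying (A1) to the two rank-one terms, and using $|\sin x|\le\sqrt x$ for $x\ge0$, gives $\psi(S_\theta)\le2\sigma\sqrt{\theta p}$. For odd positive integers $r$, let $\lambda_r=8/(\pi^2r^2)$. These weights sum to one and satisfy $\sum_r\lambda_r\sqrt r<3/2$. Hence $M_\theta=\sum_r\lambda_rS_{r\theta}$ obeys
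$$\psi(M_\theta)\le3\sigma\sqrt{\theta p}. \tag{A3}$$

Third, let $\phi$ be uniform on $[0,2\pi]$, and define the $L^2$-convergent series
$$a_j=\frac4\pi\sum_{r\text{ odd}}\frac{\sin(r(\phi-\theta j))}r,\qquad b_i=\frac4\pi\sum_{r\text{ odd}}\frac{\cos(r(\phi-\theta i))}r .$$
The first is the Fourier series of a square wave, so $|a_j|=1$ almost surely. Parseval's identity gives $\mathbb E[b_i^2]=1$ and $\mathbb E[a_jb_i]=[M_\theta]_{ji}$. Thus
$$\psi(M_\theta)\le\sigma. \tag{A4}$$

Now let $\Sigma_{ji}=\mathrm{sign}(i-j)$. Recall that $\int_0^\infty(\sin u)/u\,du=\pi/2$ and that $\big|\int_x^\infty(\sin u)/u\,du\big|\le2/x$ for $x>0$. Apply these facts with $x=r|i-j|$ and average over $r$ with weights $\lambda_r$. This gives
$$\frac\pi2\,\Sigma=\int_0^1M_\theta\,\frac{d\theta}\theta+\Lambda,\qquad \Lambda_{ii}=0,\qquad |\Lambda_{ji}|\le\frac2{|i-j|}\quad(i\ne j).$$
The bound $|\sin x|\le\sqrt{|x|}$ justifies exchanging the sum and the integral.

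Each column of $\Lambda$ has norm at most $2\pi/\sqrt3<4$, so $\psi(\Lambda)\le4\sigma$ by (A2). Using (A3) on $(0,1/p)$ and (A4) on $(1/p,1)$, we obtain
$$\frac\pi2\,\psi(\Sigma)\le(6+\ln p+4)\,\sigma .$$

Finally, the matrix $L$ with $L_{ji}=1$ for $i\ge j$ and $L_{ji}=0$ otherwise equals $(\Sigma+I+\mathbf 1\mathbf 1^\top)/2$. We have $\psi(I)\le\sigma$ by (A2) and $\psi(\mathbf 1\mathbf 1^\top)\le\sigma$ by (A1). Therefore
$$\psi(L)\le\Big(\frac{\ln p+10}\pi+1\Big)\sigma\le\Big(\frac{\ln p}\pi+5\Big)\sigma .\qquad∎$$
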